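# THE EXACT ERROR CONSTANT OF A STRONGLY CONSISTENT MULTISTAGE MINIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast data errors must accumulate over the stages of a multistage minimization problem that satisfies the strong consistence condition with known constants. Given a bound on the stabilizer at a solution, we find the smallest worst-case error with which the optimal values can be recovered. We also find the best error constant for approximate solutions at which the stabilizer is required nearly not to exceed its optimal value. Both constants are maxima over two-colourings of the stages, and both are attained by a method based on exact penalties. Without constraints and with unit consistence constants, the error at the $k$-th stage grows as the Fibonacci number $F_{k+1}$. The discrepancy method with tolerances fixed in advance gives $2^{k-1}$ in its place at every stage before the last.

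*Key words and phrases:* multistage minimization problem, discrepancy method, exact penalty, optimal recovery, Fibonacci numbers.

Let $f_1,\dots,f_p$, $g_1,\dots,g_s$ be real functions on a set $X_0$; the case $s=0$ is allowed. Write $[z]_+=\max\{z,0\}$, and put $g_j^+=[g_j]_+$ for $j\le m$ and $g_j^+=|g_j|$ for $j>m$. The multistage, or lexicographic, minimization problem [2–4] starts from the feasible set

$$X_{0*}=\{x\in X_0:\ g_j^+(x)=0,\ j=1,\dots,s\} \tag{1}$$

and asks successively for

$$f_{k*}=\inf_{X_{k-1*}}f_k(x),\qquad X_{k*}=\{x\in X_{k-1*}:\ f_k(x)=f_{k*}\},\qquad k=1,\dots,p. \tag{2}$$

It is unstable in general [5, 6], so with inexact data it has to be regularized [7]. We work in the setting of Jaćimović and Vasiljev [1]. A function $\Omega\ge0$ on $X_0$, the stabilizer, is given, and we write $\Omega_*=\inf_{X_{p*}}\Omega$. The available data $f_{i\delta}$, $g_{j\delta}$ satisfy

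$$|f_{i\delta}(x)-f_i(x)|\le\delta(1+\Omega(x)),\qquad |g_{j\delta}(x)-g_j(x)|\le\delta(1+\Omega(x)),\qquad x\in X_0. \tag{3}$$

The problem is strongly consistent [1, 8]: for given constants $\lambda_{kj}\ge0$, $\mu_{ki}\ge0$,

$$f_{k*}\le f_k(x)+\sum_{j=1}^s\lambda_{kj}g_j^+(x)+\sum_{i<k}\mu_{ki}[f_i(x)-f_{i*}]_+,\qquad x\in X_0,\quad k=1,\dots,p. \tag{4}$$

If the Lagrange function of every stage has a saddle point, any bounds for the absolute values of the multipliers can serve as these constants.

The discrepancy method of [1] relaxes the stages one after another. For $\Omega\equiv0$ it chooses tolerances $\tau_k\ge0$ and forms the sets

$$Y_0=\{x\in X_0: g_{j\delta}^+(x)\le\delta,\ j=1,\dots,s\},\qquad Y_k=\Big\{x\in Y_{k-1}: f_{k\delta}(x)\le\inf_{Y_{k-1}}f_{k\delta}+\tau_k\Big\}. \tag{5}$$

For a general stabilizer, every step also involves a minimization of $\Omega$. Put

$$|\lambda_k|=\sum_{j=1}^s\lambda_{kj},\qquad c_k=1+\tfrac12|\lambda_k|,\qquad b_k=c_k+\sum_{i<k}\mu_{ki}b_i. \tag{6}$$

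With the smallest parameters allowed by [1, Theorem 1], the estimate of $f_k(x)-f_{k*}$ proved there is $4b_k\delta(1+\Omega_*)$, apart from terms due to the inexact minimization of $\Omega$. (We read condition (9) of [1] in the form in which it is used in formula (23) of that paper.) The order in $\delta$ is the best one can expect, but $b_k$ usually grows exponentially with $k$. Does this growth belong to the problem or to the method?

We show that only a part of it belongs to the problem, and we find that part exactly. Colour the stages with signs $\sigma=(\sigma_1,\dots,\sigma_p)\in\{-1,1\}^p$, and keep in (6) only the links between stages of opposite signs:

$$a_k(\sigma)=c_k+\sum_{i<k,\ \sigma_i\ne\sigma_k}\mu_{ki}\,a_i(\sigma),\qquad a_k=\max_\sigma a_k(\sigma). \tag{7}$$

Note that $a_k(\sigma)\ge1$, that $a_k(\sigma)$ depends only on $\sigma_1,\dots,\sigma_k$, and that $a_k(-\sigma)=a_k(\sigma)$.

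Theorem 1 gives a method with $a_k$ in place of $b_k$. Theorem 2 shows that $a_k$ cannot be lowered, either for the optimal values or for points $x$ required to satisfy $\Omega(x)\le\Omega_*+\varepsilon$ with arbitrarily small $\varepsilon$. Theorem 3 shows that, with tolerances fixed in advance, the method (5) cannot do better than $b_k$ for $k<p$. Theorem 4 compares the two constants, and Theorem 5 treats the error in the argument for convex problems. The reason for the gain is that an overestimate of $f_{i*}$ pushes the following value down, while an underestimate pushes it up. A large error can therefore be inherited only with a change of sign.

We know of no earlier lower estimate for this constant under (3), (4), and of no upper estimate smaller than that of [1]. The closest work apart from [1] concerns lexicographic bandits [9]. There a condition like (4) is used on a finite set, with $\mu$ times a maximum in place of the sum. A scheme of the type (5) then leads to the factor $1+\mu+\dots+\mu^{k-1}$. Our tools are classical: exact penalties [10, 11], the comparison of two problems with the same data, as in optimal recovery [12], and rounding by independent random signs.

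We now describe the method. For a trial level $r\ge0$ of the stabilizer put $h=\delta(1+r)$ and $\psi(x)=\delta[\Omega(x)-r]_+$. Compute successively, for $k=1,\dots,p$, the numbers $t_k=t_k(r)$ given by

$$t_k=\inf_{x\in X_0}\Big\{f_{k\delta}(x)+\psi(x)+\sum_{j=1}^s\lambda_{kj}\big(g_{j\delta}^+(x)+\psi(x)\big)+\sum_{i<k}\mu_{ki}\big[f_{i\delta}(x)+\psi(x)-t_i\big]_+\Big\}. \tag{8}$$

No tolerance is added to $t_i$ before it is passed to the later stages. Tolerances appear only once, at the end. Let

$$z_k(x)=\frac{f_{k\delta}(x)-t_k}{2h},\qquad Z(r)=\{x\in X_0:\ \Omega(x)\le r,\ \ g_{j\delta}^+(x)\le h,\ j=1,\dots,s\},$$

$$V(r)=\Big\{x\in Z(r):\ z_k(x)\le c_k+\sum_{i<k}\mu_{ki}[1-z_i(x)]_+,\ \ k=1,\dots,p\Big\}, \tag{9}$$

$$W(r)=\{x\in Z(r):\ z_k(x)\le a_k,\ \ k=1,\dots,p\}. \tag{10}$$

The approximate solution is any point of $V(r)$, or of $W(r)$. Neither (8) nor (9) uses the numbers $a_k$. If $X_0$, $\Omega$, $f_{i\delta}$, $g_{j\delta}^+$ are convex, then (8) is a convex problem and $W(r)$ is a convex set.

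**THEOREM 1.** *Let the following conditions hold:*

1) *$X_{p*}\ne\varnothing$, and (4) is satisfied with known constants.*

2) *The set $X_0$ and the function $\Omega\ge0$ are known, and the data satisfy (3) with a known $\delta>0$.*

*Then for every $r\ge0$ the numbers $t_k(r)$ are finite and $V(r)\subseteq W(r)$. For $r>\Omega_*$ the set $V(r)$ is nonempty. Moreover,*

$$|t_k(r)-f_{k*}|\le(2a_k-1)\,\delta(1+r),\qquad r\ge\Omega_*,\quad k=1,\dots,p. \tag{11}$$

*Suppose also that*

3) *$0\le r\le\Omega_*+\varepsilon$ for some $\varepsilon>0$.*

*Put $D=\delta(1+\Omega_*+\varepsilon)$. Then, for all $j$ and $k$,*

$$\Omega(x)\le\Omega_*+\varepsilon,\qquad g_j^+(x)\le2D,\qquad x\in W(r), \tag{12}$$

$$f_k(x)-f_{k*}\le4a_kD,\qquad x\in W(r), \tag{13}$$

$$|f_k(x)-f_{k*}|\le4a_kD,\qquad x\in V(r). \tag{14}$$

Condition 3) can be met without any information on $\Omega_*$. Try $r=\varepsilon,2\varepsilon,4\varepsilon,\dots$ until $V(r)\ne\varnothing$. If the first trial succeeds, stop. Otherwise we have $r'<r''$ with $V(r')=\varnothing$ and $V(r'')\ne\varnothing$. Bisect the interval, preserving this property, until $r''-r'\le\varepsilon$. The theorem gives $r'\le\Omega_*$, so $r=r''$ satisfies 3). No monotonicity of $V(r)$ is needed, and the same procedure works for $W(r)$.

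The proof rests on the following lemma.

**LEMMA.** *Let $\kappa\ge1$, and let $u,v\in\mathbb R^p$ satisfy, for $k=1,\dots,p$,*

$$u_k+v_k=1,\qquad u_k\le\kappa c_k+\sum_{i<k}\mu_{ki}[v_i]_+,\qquad v_k\le\kappa c_k+\sum_{i<k}\mu_{ki}[u_i]_+. \tag{15}$$

*Then for all $\nu_1,\dots,\nu_p\ge0$*

$$\sum_{i=1}^p\nu_i[u_i]_+\le\kappa\max_\sigma\sum_{i:\ \sigma_i=1}\nu_i\,a_i(\sigma), \tag{16}$$

*and the same holds for $v$. In particular, $u_k\le\kappa a_k$ and $v_k\le\kappa a_k$.*

PROOF. Denote the right-hand sides of the two inequalities in (15) by $\bar u_k$ and $\bar v_k$. Both are at least 1. We claim that

$$[u_k]_+/\bar u_k+[v_k]_+/\bar v_k\le1.$$

If $u_k$ and $v_k$ are both positive, the sum is at most $u_k+v_k=1$. Otherwise one term vanishes, and the other is at most 1 by (15).

Put $q_k=[u_k]_+/\bar u_k$. Choose the signs $\sigma_k$ independently, with $\sigma_k=1$ having probability $q_k$. Let

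$$\alpha_k^\pm=\kappa\,\mathbf E\big(a_k(\sigma)\,\mathbf 1_{\{\sigma_k=\pm1\}}\big).$$

For $i<k$ the pair $(a_i(\sigma),\sigma_i)$ is independent of $\sigma_k$. Hence (7) gives

$$\alpha_k^+=q_k\Big(\kappa c_k+\sum_{i<k}\mu_{ki}\alpha_i^-\Big),\qquad \alpha_k^-=(1-q_k)\Big(\kappa c_k+\sum_{i<k}\mu_{ki}\alpha_i^+\Big).$$

By induction on $k$ we obtain $\alpha_k^+\ge q_k\bar u_k=[u_k]_+$ and $\alpha_k^-\ge(1-q_k)\bar v_k\ge[v_k]_+$. So the left side of (16) is at most $\kappa\,\mathbf E\sum_{\sigma_i=1}\nu_ia_i(\sigma)$, and an expectation does not exceed the maximum. The assertion for $v$ follows from the symmetry of (15). ∎

PROOF OF THEOREM 1. Fix $r\ge0$ and $x_*\in X_{p*}$, and put

$$H=\delta\big(1+\max\{r,\Omega(x_*)\}\big),\qquad h'=2H-h.$$

Then $h\le H\le h'$ and $\psi(x_*)=H-h$. Since $\delta(1+\Omega)\le h+\psi$, condition (3) gives

$$f_{i\delta}+\psi\ge f_i-h,\qquad g_{j\delta}^++\psi\ge g_j^+-h\qquad\text{on }X_0,$$

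$$f_{i\delta}(x_*)+\psi(x_*)\le f_{i*}+h',\qquad g_{j\delta}^+(x_*)+\psi(x_*)\le h'.$$

Suppose that $t_1,\dots,t_{k-1}$ are finite, and write $e_i=t_i-f_{i*}$. For $i<k$ we have on $X_0$

$$[f_{i\delta}+\psi-t_i]_+\ge[f_i-f_{i*}-h-e_i]_+\ge[f_i-f_{i*}]_+-[h+e_i]_+.$$

Together with (4), this bounds the infimum in (8) from below. Substituting $x=x_*$ bounds it from above. Thus $t_k$ is finite, and

$$-h(1+|\lambda_k|)-\sum_{i<k}\mu_{ki}[h+e_i]_+\ \le\ e_k\ \le\ h'(1+|\lambda_k|)+\sum_{i<k}\mu_{ki}[h'-e_i]_+. \tag{17}$$

Set

$$u_k=\frac{h+e_k}{2H},\qquad v_k=\frac{h'-e_k}{2H},\qquad\kappa=\frac{h'}{H}\ge1.$$

Then $u_k+v_k=1$, and (17) becomes

$$u_k\le1+\frac{h'|\lambda_k|}{2H}+\sum_{i<k}\mu_{ki}[v_i]_+,\qquad v_k\le1+\frac{h|\lambda_k|}{2H}+\sum_{i<k}\mu_{ki}[u_i]_+.$$

Both constant terms are at most $\kappa c_k$, so (15) holds. By the lemma,

$$h+e_k=2Hu_k\le2h'a_k,\qquad h'-e_k=2Hv_k\le2h'a_k. \tag{18}$$

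If $r\ge\Omega_*$, let $\Omega(x_*)$ tend to $\Omega_*$. Then $h'\to h$, and (18) yields (11).

Next let $x\in Z(r)$. Then $\psi(x)=0$ and $g_{j\delta}^+(x)\le h$. Substituting $x$ into (8) and dividing by $2h$, we get

$$1-z_k(x)\le c_k+\sum_{i<k}\mu_{ki}[z_i(x)]_+.$$

If $x\in V(r)$, this inequality and (9) say that the pair $(z(x),\,1-z(x))$ satisfies (15) with $\kappa=1$. Therefore

$$z_k(x)\le a_k,\qquad 1-z_k(x)\le a_k,\qquad x\in V(r). \tag{19}$$

In particular, $V(r)\subseteq W(r)$.

If $r>\Omega_*$, choose $x_*$ with $\Omega(x_*)\le r$. Then $H=h'=h$, $\kappa=1$ and $x_*\in Z(r)$. For every $i$ we have $z_i(x_*)\le(h-e_i)/(2h)=v_i$, and so $u_i\le1-z_i(x_*)$. Consequently

$$z_k(x_*)\le v_k\le c_k+\sum_{i<k}\mu_{ki}[u_i]_+\le c_k+\sum_{i<k}\mu_{ki}[1-z_i(x_*)]_+.$$

This means that $x_*\in V(r)$.

Finally, assume 3), and let $x_*\in X_{p*}$ again be arbitrary. On $Z(r)$ the errors of the data are at most $h\le D$, which gives (12). For $x\in Z(r)$ we also have

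$$f_k(x)-f_{k*}\le h+2hz_k(x)+e_k=2hz_k(x)+2Hu_k, \tag{20}$$

$$f_{k*}-f_k(x)\le h-2hz_k(x)-e_k=2h\big(1-z_k(x)\big)+2Hv_k-2H.$$

By (10) and (18), the first bound is at most $2(h+h')a_k=4Ha_k$ on $W(r)$. By (18) and (19), the second is at most $4Ha_k$ on $V(r)$. As $\Omega(x_*)\to\Omega_*$, the number $H$ tends to $\delta(1+\max\{r,\Omega_*\})\le D$. This proves (13) and (14). ∎

**REMARK 1.** The infima in (8) need not be computed exactly. Suppose that $t_k$ differs from the infimum in (8) by at most $2h\gamma_k$. Then the same proof applies, with $c_k+\gamma_k$ in place of $c_k$ in (7) and (9).

The method is also regularizing under the topological assumptions of [1]. Let $X_0$ be closed in a metric space, let $f_i$, $g_j^+$ be lower semicontinuous, and let the sublevel sets of $\Omega$ be relatively compact. Let $\delta\to0$ with $\varepsilon$ bounded. By (12) the chosen points stay in a relatively compact set. By (12) and (13), each limit point $\bar x$ is feasible and satisfies $f_k(\bar x)\le f_{k*}$ for all $k$, so $\bar x\in X_{p*}$. If $\Omega$ is lower semicontinuous and $\varepsilon\to0$, then also $\Omega(\bar x)=\Omega_*$.

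We turn to lower estimates. By a *method* we now mean an arbitrary map that assigns a number, or a point of $X_0$, to the data $(f_{i\delta},g_{j\delta},\delta)$. It may depend on $X_0$, on $\Omega$ and on the constants in (4). An *affine problem* is one with $X_0=[0,1]$ that satisfies conditions 1), 2) of Theorem 1 and whose exact and approximate functions are all affine.

**THEOREM 2.** *Fix arbitrary constants in (4), a stage $k$, and numbers $\delta>0$, $R\ge0$. Put $h=\delta(1+R)$.*

1) *Let $\Omega\equiv R$. Every method for estimating $f_{k*}$ makes an error of at least $(2a_k-1)h$ on some affine problem.*

2) *Let $\Omega(x)=R+\eta x$ and $0<\varepsilon<\eta$. If a method guarantees $\Omega(x)\le\Omega_*+\varepsilon$, then on some affine problem with $\Omega_*=R+\eta$ it returns a point with*

$$f_k(x)-f_{k*}\ge4a_kh\,(1-\varepsilon/\eta).$$

3) *Let $\Omega\equiv R$. Every method for choosing a point gives $|f_k(x)-f_{k*}|\ge2(a_k-1)h$ on some affine problem.*

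Thus (11) is the exact optimal recovery error for the optimal values, and one method attains it at all stages at once. Taking $\varepsilon=\eta^2\to0$ in 2), we see that no method satisfying the first estimate in (12) can have a smaller constant than $4a_k$ in (13) or (14). By 3), dropping that requirement cannot bring the constant in (14) below $2(a_k-1)$.

PROOF. We shall use the following observation. Suppose that $y\in X_{0*}$ and that (4) holds for all stages with the numbers $f_i(y)$ in place of $f_{i*}$. Then $y\in X_{p*}$ and $f_{i*}=f_i(y)$ for all $i$. This follows by induction on the stage $l$, since the penalty terms of the $l$-th inequality vanish on $X_{l-1*}$.

For a colouring $\sigma$ define

$$(u_l,v_l)=\big(a_l(\sigma),\,1-a_l(\sigma)\big)\ \text{ if }\sigma_l=1,\qquad (u_l,v_l)=\big(1-a_l(\sigma),\,a_l(\sigma)\big)\ \text{ if }\sigma_l=-1.$$

Since $a_l(\sigma)\ge1$, formula (7) shows that $u,v$ satisfy (15) with $\kappa=1$: one of the two inequalities is an equality, and the other has a nonpositive left side. Consider two problems on $[0,1]$:

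$$f_l^0(x)=4hv_lx-h,\quad g_j^0(x)=2hx;\qquad\qquad f_l^1(x)=h-4hu_lx,\quad g_j^1(x)=2h(1-x). \tag{21}$$

We have $f_l^0-f_l^1=g_j^0-g_j^1=2h(2x-1)$. Hence the half-sums $(f_l^0+f_l^1)/2$ and $(g_j^0+g_j^1)/2$ are within $h$ of both problems. They satisfy (3) for both problems whenever $\Omega\ge R$, and we take them as the data.

The point $0$ is feasible in the first problem, and the point $1$ is feasible in the second. Written at these points, the $l$-th inequality (4) reads respectively

$$4hx\Big(v_l+\tfrac12|\lambda_l|+\sum_{i<l}\mu_{li}[v_i]_+\Big)\ge0,\qquad 4h(1-x)\Big(u_l+\tfrac12|\lambda_l|+\sum_{i<l}\mu_{li}[u_i]_+\Big)\ge0.$$

Both inequalities follow from (15). By the observation, both problems satisfy (4), and $0$ and $1$ are their respective solutions.

Now choose $\sigma$ with $a_k(\sigma)=a_k$ and $\sigma_k=1$. Then

$$f_{k*}^0-f_{k*}^1=2h(2a_k-1),\qquad f_k^0(x)-f_{k*}^0=-4h(a_k-1)x,\qquad f_k^1(x)-f_{k*}^1=4ha_k(1-x). \tag{22}$$

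A method gives the same answer for both problems. The first equality in (22) proves 1). The other two prove 3), because $\max\{x,1-x\}\ge1/2$.

In case 2), the first problem has $\Omega_*=R$, so the method must return a point $x\le\varepsilon/\eta$. By the last equality in (22), the second problem has the unique solution $1$, so its $\Omega_*$ equals $R+\eta$. The same equality gives the stated error. ∎

**REMARK 2.** The estimate in 3) is not merely an effect of counting negative deviations as errors. Let $k<p$ and $\mu_{k+1,k}\ge1$, and take $\sigma_{k+1}=-1$ in the proof. Then $v_{k+1}\ge a_k$. So every point satisfies either $f_k^1(x)-f_{k*}^1\ge2a_kh$ or $f_{k+1}^0(x)-f_{k+1*}^0\ge2a_kh$.

The next theorem shows that the constant $b_k$ comes from the discrepancy method itself, and not from the way it was analysed in [1].

**THEOREM 3.** *Let $\Omega\equiv0$ and $\delta>0$, and let the tolerances $\tau_k\ge0$ in (5) be chosen independently of the functions $f_{i\delta}$, $g_{j\delta}$.*

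1) *If $\tau_k=4b_k\delta-2\delta$ for all $k$, then under conditions 1), 2) of Theorem 1 we have $X_{p*}\subseteq Y_p$, and $f_k(x)-f_{k*}\le4b_k\delta$ on $Y_p$ for all $k$.*

2) *For any tolerances, at least one of the following holds. Either $\inf_{x\in Y_p}\max_k(f_k(x)-f_{k*})$ is unbounded over the affine problems with $Y_p\neq\varnothing$, or for some affine problem $Y_p$ contains a point with $f_k(x)-f_{k*}\ge4b_k\delta$ for all $k<p$.*

PROOF. Put

$$\beta_k=\tau_k+2\delta,\qquad T_k=2\delta(1+|\lambda_k|)+\sum_{i<k}\mu_{ki}\beta_i.$$

The inequality $\tau_k\ge T_k$ is equivalent to

$$\beta_k\ge4\delta c_k+\sum_{i<k}\mu_{ki}\beta_i. \tag{23}$$

In case 1) we have $\tau_k=T_k$. Let $x_*\in X_{p*}$. Then $x_*\in Y_0$, and $g_j^+\le2\delta$ on $Y_0$. Suppose that $x_*\in Y_{k-1}$ and that $f_i-f_{i*}\le\beta_i$ on $Y_{k-1}$ for $i<k$. By (3) and (4), on $Y_{k-1}$ we have

$$f_{k\delta}\ge f_{k*}+\delta-T_k\ge f_{k\delta}(x_*)-\tau_k.$$

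Hence $x_*\in Y_k$. On $Y_k$ we have $f_k\le f_{k\delta}(x_*)+\tau_k+\delta\le f_{k*}+\beta_k$. This proves 1) by induction.

To prove 2), suppose first that $\tau_k<T_k$ for some $k<p$. On $[0,1]$ take

$$g_j=2\delta x,\quad g_{j\delta}=\delta;\qquad f_i=\beta_ix,\quad f_{i\delta}=\delta+\tau_ix\quad(i<k); \tag{24}$$

$$f_k=(2\delta-T_k)x,\quad f_{k\delta}=\delta-T_kx;\qquad f_{k+1}=f_{k+1,\delta}=Nx,\quad N>0.$$

Let the remaining functions and their approximations be zero. Then (3) holds. Condition (4) holds with all $f_{i*}=0$: at stage $k$ it is an equality, and at the other stages it is obvious. So $0$ is a solution.

Here $Y_0=\dots=Y_{k-1}=[0,1]$, while $Y_k=[1-\tau_k/T_k,\,1]$. The set $Y_p$ is nonempty, and on it

$$f_{k+1}(x)-f_{k+1*}\ge N(1-\tau_k/T_k).$$

Since $N$ is arbitrary, the first alternative holds.

In the remaining case (23) holds for all $k<p$, and so $\beta_k\ge4b_k\delta$ for these $k$. Use the formulas (24) for all $i\le p$. Then $Y_p=[0,1]$, and the point $x=1$ has $f_k(x)-f_{k*}=\beta_k$. ∎

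Minimizing a stabilizer does not remove the bad point in the last example. For $\Omega(x)=\eta(1-x)$ and the same tolerances, the full method of [1] retains the point $x=1$ at every step, and this point minimizes $\Omega$ on the final set.

If the graph with the edges $\{i,k\}$, $\mu_{ki}>0$, is bipartite, then $a_k=b_k$ for all $k$. In particular, the discrepancy method is optimal for $p\le2$ in the sense of Theorem 2, part 2). For more stages the difference can be large.

**THEOREM 4.** *The numbers (6) and (7) have the following properties.*

1) *Let $b_k'$ be defined by (6) with $\mu_{ki}/2$ in place of $\mu_{ki}$. Then $b_k'\le a_k\le b_k$.*

2) *Let $s=0$ and $\mu_{ki}=\mu>0$ for all $i<k$. Then $b_k=(1+\mu)^{k-1}$, while*

$$\varrho^{k-1}\le a_k\le\sqrt2\,\varrho^{k-1},\qquad\varrho=\tfrac12\big(\mu+\sqrt{\mu^2+4}\big)<1+\mu.$$

*If $\mu\ge1$, then $a_k=y_k$, where $y_0=y_1=1$ and $y_{k+1}=\mu y_k+y_{k-1}$. In particular, for $\mu=1$ we have $b_k=2^{k-1}$ and $a_k=F_{k+1}$, where $F_1=F_2=1$.*

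3) *Let $s=0$ and $\mu_{k,k-1}=\mu_{k,k-2}=\theta$, with all other $\mu_{ki}$ equal to zero. Then $b_k$ grows exponentially if $\theta>1/2$. The sequence $a_k$ is bounded if and only if $\theta<3^{-1/3}$.*

4) *Computing $a_p$ from rational $\mu_{ki}$ is NP-hard, even for $s=0$.*

In case 3) with $1/2<\theta<3^{-1/3}\approx0.693$, the optimal error is bounded independently of the number of stages, although that of the discrepancy method grows exponentially. By 4), the optimal constant is hard to compute in general. The method (8), (9) attains it without computing it.

PROOF. 1) The upper bound follows by induction from (6) and (7). For independent uniformly distributed signs, (7) gives

$$\mathbf E\,a_k(\sigma)=c_k+\tfrac12\sum_{i<k}\mu_{ki}\,\mathbf E\,a_i(\sigma).$$

Hence $b_k'=\mathbf E\,a_k(\sigma)\le a_k$.

2) The formula for $b_k$ follows from $b_1=1$ and $b_{k+1}-b_k=\mu b_k$. Put

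$$P_k=1+\mu\sum_{i<k,\ \sigma_i=1}a_i(\sigma),\qquad Q_k=1+\mu\sum_{i<k,\ \sigma_i=-1}a_i(\sigma).$$

Then $a_k(\sigma)$ equals $Q_k$ if $\sigma_k=1$, and $P_k$ otherwise. So $a_k=\max_\sigma\max\{P_k,Q_k\}$. We have $(P_1,Q_1)=(1,1)$, and $(P_{k+1},Q_{k+1})$ is

$$(P_k+\mu Q_k,\ Q_k)\qquad\text{or}\qquad(P_k,\ Q_k+\mu P_k),$$

according to the sign $\sigma_k$. Both linear maps have Euclidean norm $\varrho$, which gives the upper bound.

Alternating signs produce the pairs $\{P_k,Q_k\}=\{y_k,y_{k-1}\}$, so $a_k\ge y_k$. Since $\varrho^2=\mu\varrho+1$, $y_0\ge\varrho^{-1}$ and $y_1=1$, we have $y_k\ge\varrho^{k-1}$.

Let $\mu\ge1$. We claim that for every $\sigma$ the larger of $P_k,Q_k$ is at most $y_k$ and the smaller is at most $y_{k-1}$. This holds for $k=1$. At the next step, the entry that changes is at most $\mu y_k+y_{k-1}=y_{k+1}$, and the other entry is at most $y_k\le y_{k+1}$. The claim follows, and so $a_k=y_k$. (For $\mu=1$ this is Lucas's classical result on the maxima of Stern's diatomic sequence; see [13].)

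3) The recursion $b_k=1+\theta(b_{k-1}+b_{k-2})$ has a characteristic root greater than 1 when $\theta>1/2$. This gives the first assertion.

Split $\sigma$ into maximal runs of equal signs. Let $\xi_n$ be the value of $a_k(\sigma)$ at the last element of the $n$-th run. Let $\zeta_n$ be its value at the preceding element of the same run, with $\zeta_n=0$ if the run has length one. Put $w_n=(\xi_n,\zeta_n)$ and $w_0=0$. By (7), the successive values in the next run are

$$1+\theta(\xi_n+\zeta_n),\qquad1+\theta\xi_n,\qquad1,\qquad1,\ \dots$$

Define $A(\xi,\zeta)=(\xi+\zeta,0)$ and $B(\xi,\zeta)=(\xi,\xi+\zeta)$. Componentwise, $w_{n+1}\le(1,1)+\theta Aw_n$ if that run has length one, and $w_{n+1}\le(1,1)+\theta Bw_n$ otherwise.

In the $\ell_1$ operator norm, $\|A\|=1$ and $\|B^{l-1}\|=l\le3^{l/3}$ for every integer $l\ge1$. Any product of $n$ factors $A$, $B$ has the form

$$B^{l_0-1}AB^{l_1-1}\cdots AB^{l_q-1},\qquad l_0+\dots+l_q=n+1.$$

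So its norm is at most $3^{(n+1)/3}$. If $\theta<3^{-1/3}$, then for all $\sigma$ and $n$

$$\|w_n\|_1\le2\sum_{l\ge0}\theta^l\,3^{(l+1)/3}<\infty.$$

Hence the sequence $a_k$ is bounded. Conversely, take runs of lengths $2,2,1,2,2,1,\dots$. Since $AB^2(\xi,0)=(3\xi,0)$, we get $\xi_{3n+3}\ge1+3\theta^3\xi_{3n}$. This sequence is unbounded when $3\theta^3\ge1$.

4) We reduce from the maximum cut problem, which is NP-hard [14]. Given a graph on the vertices $1,\dots,n$, let $p=n+2$ and $\eta=1/(4n^3)$. Put

$$\mu_{ki}=\eta\ \text{ for the edges }\{i,k\},\ i<k;\qquad\mu_{n+1,i}=\mu_{n+2,i}=1\ \text{ for }i\le n;\qquad\mu_{n+2,n+1}=1.$$

Let the other constants be zero. If $\sigma_{n+1}\ne\sigma_{n+2}$, then $a_p(\sigma)=2+\sum_{i\le n}a_i(\sigma)$. Otherwise $a_p(\sigma)$ is smaller than this number.

Expanding (7), we see that $\sum_{i\le n}a_i(\sigma)$ is the sum of $\eta^l$ over all increasing paths in the graph with $l\ge0$ edges and alternating signs. The paths with $l=0$ contribute $n$. Those with $l=1$ contribute $\eta$ times the size of the cut defined by $\sigma$. The rest contribute at most $\sum_{l\ge2}n^{l+1}\eta^l\le\eta/2$. Therefore the size of a maximum cut is $\lfloor(a_p-n-2)/\eta\rfloor$. ∎

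It remains to estimate the error in the argument. As in [1, Theorem 2], we regard the search for an $\Omega$-normal solution as one more stage, with $f_{p+1}=\Omega$, and assume (4) for this stage too. The numbers $c_{p+1}$ and $a_{p+1}$ are defined by (6) and (7). The method itself is unchanged.

**THEOREM 5.** *Let conditions 1)–3) of Theorem 1 hold. Let $X_0$ be a convex subset of a normed space, let $f_i$ and $g_j^+$ be convex, and let*

$$\Omega(\alpha x+(1-\alpha)y)\le\alpha\Omega(x)+(1-\alpha)\Omega(y)-\alpha(1-\alpha)\,\omega(\|x-y\|),\qquad x,y\in X_0,\quad0\le\alpha\le1,$$

*with a function $\omega\ge0$. Suppose that the $(p+1)$-stage problem has a solution $x_*$ and satisfies (4). Then*

$$\omega(\|x-x_*\|)\le\varepsilon+4(a_{p+1}-1)\,\delta(1+\Omega_*+\varepsilon),\qquad x\in V(r). \tag{25}$$

*Conversely, let $a_{p+1}>1$, and take $X_0=[0,L]$ with $L^2=2(a_{p+1}-1)\delta$, $\Omega(x)=x^2$ and $\omega(t)=t^2$. Then for every method there is a problem of the above kind, with affine $f_i$ and $g_j$, on which*

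$$|x-x_*|^2\ge\tfrac12(a_{p+1}-1)\,\delta.$$

For the quadratic stabilizer, the two estimates of $|x-x_*|$ differ by a factor that tends to $2\sqrt2$ as $\delta\to0$ with $\varepsilon=o(\delta)$. This factor does not depend on $p$ or on the constants in (4). We do not determine the exact constant for the error in the argument.

PROOF. The function

$$G(x)=\Omega(x)+\sum_{j=1}^s\lambda_{p+1,j}\,g_j^+(x)+\sum_{i=1}^p\mu_{p+1,i}[f_i(x)-f_{i*}]_+$$

satisfies the same convexity inequality as $\Omega$. By (4) it attains its minimum $\Omega_*$ at $x_*$. Put $y=x_*$ in that inequality, divide by $\alpha$ and let $\alpha\to0$. This gives

$$\omega(\|x-x_*\|)\le G(x)-\Omega_*.$$

We use the notation of the proof of Theorem 1 with this $x_*$, so that $H\le D$. By (7) and the symmetry $\sigma\mapsto-\sigma$,

$$S:=\max_\sigma\sum_{i\le p,\ \sigma_i=1}\mu_{p+1,i}\,a_i(\sigma)=a_{p+1}-c_{p+1}.$$

Let $x\in V(r)$. Apply (16) to the pair $(z(x),1-z(x))$ with $\kappa=1$, and to the pair $(u,v)$ with $\kappa=h'/H$. Together with (20), this yields

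$$\sum_{i=1}^p\mu_{p+1,i}[f_i(x)-f_{i*}]_+\le\sum_{i=1}^p\mu_{p+1,i}\big(2h[z_i(x)]_++2H[u_i]_+\big)\le2hS+2h'S=4HS.$$

In view of (12),

$$G(x)-\Omega_*\le\varepsilon+2D|\lambda_{p+1}|+4DS=\varepsilon+4D(a_{p+1}-1),$$

which is (25).

For the converse, choose $\sigma$ with $a_{p+1}(\sigma)=a_{p+1}$ and $\sigma_{p+1}=-1$. Take the two problems (21) with $h=\delta$ and with $x/L$ in place of $x$. They have common data and satisfy (4) at the first $p$ stages.

In the first problem the point $0$ minimizes $\Omega$ on all of $X_0$. So it is the normal solution, and (4) holds at stage $p+1$. In the second problem the penalty terms of stage $p+1$ add up to

$$4\delta\Big(1-\frac xL\Big)\Big(\tfrac12|\lambda_{p+1}|+\sum_{i=1}^p\mu_{p+1,i}[u_i]_+\Big)=4\delta(a_{p+1}-1)\Big(1-\frac xL\Big)=2L(L-x)\ge L^2-x^2.$$

By the observation in the proof of Theorem 2, the point $L$ is the normal solution of the second problem, and (4) holds at stage $p+1$. Any point returned for the common data is at a distance of at least $L/2$ from one of the two normal solutions. Since $L^2/4=\frac12(a_{p+1}-1)\delta$, the theorem is proved. ∎
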